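# Approximating the value of K-adaptability for matroids with independent costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

In stochastic K-adaptability, K solutions are prepared in advance and the cheapest one is used once the costs are known. The purpose is to improve on the best single solution, and we ask how much of the best possible improvement can be found efficiently. We show that a constant fraction can be found when the solutions are the bases of a matroid and the costs are independent, with explicitly given finite supports. The algorithm is randomized and polynomial in the input size and in K. Its guarantee holds in expectation, with an absolute but extremely small constant. No assumption is made on the signs, the range or the shape of the cost distributions. The result covers spanning trees, selection and unconstrained binary optimization, for minimization and for maximization. It does not extend to every polynomially solvable problem: for the minimum closure problem with n variables and independent costs, finding even a $2^{-n}$ fraction of the best improvement is $\mathcal{NP}$-hard.

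## I. INTRODUCTION

Many plans have to be rehearsed or installed before the data are known. K-adaptability [2] lets the planner prepare K of them and choose one afterwards. For a feasible set $X\subseteq\{0,1\}^n$ and a random cost vector $\xi$, the resulting *min-E-min problem* is

$$z_K=\min_{x^1,\dots,x^K\in X}\ \mathbb E\min_{h\le K}\xi^Tx^h. \tag{1}$$

For an explicit list of scenarios, this is a segmentation problem in the sense of Kleinberg, Papadimitriou and Raghavan [14]. Buchheim and Pruente [5] proved hardness results for (1) and developed methods for spanning trees, shortest paths and unconstrained binary optimization. Malaguti, Monaci and Pruente [15] added uncertain constraints and gave a branch-and-price algorithm. They showed that evaluating the objective is #P-hard already for independent uniform costs. They also proved that the approximation factor of an oracle carries over to the K-adaptable problem, and pointed out that this does not yield a polynomial-time algorithm.

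To ask for such an algorithm, one must first decide what to approximate. For minimization, $z_K$ admits no constant-factor approximation unless $\mathcal P=\mathcal{NP}$, even if the costs are independent and each solution is a single element [9]. For maximization, the single-element case is $\mathcal{NP}$-hard and has an approximation scheme [17].

The closest earlier result is due to Drygala, Lattanzi, Maggiori, Stouras, Svensson and Vassilvitskii [7]. They approximate the optimal value within a constant factor for maximization over a matroid with independent 0–1 profits. Such a guarantee can be met without adapting at all. For example, if $n/2$ out of $n$ fair 0–1 profits are selected, one solution earns $n/4$, and K solutions earn only $n/4+O(\sqrt{n\log K})$.

We therefore approximate the *improvement* $z_1-z_K$. Up to normalization, this is the quantity by which menus of plans are judged in applications [13]. It is unaffected by adding a constant to the objective, and it treats minimization and maximization alike.

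**Theorem 1.** There are an absolute constant $c>0$ and a randomized algorithm with the following property. Let $X$ be the set of bases of a matroid given by an independence oracle, and let $K\ge2$. Let $\xi_1,\dots,\xi_n$ be independent, each given by a finite list of rational values and probabilities. In time polynomial in $K$ and the input size, the algorithm returns $K$ bases whose objective value $z$ satisfies $z\le z_1$ and

$$\mathbb E[z_1-z]\ \ge\ c\,(z_1-z_K).$$

We have not tried to optimize $c$ or the constant in the running time, and both are far from practical.

*a. Contributions* To our knowledge, Theorem 1 is the first constant-factor guarantee on the improvement for general matroids, or for minimum spanning trees. It covers $X=\{0,1\}^n$ through a partition matroid. Since the range of the costs is arbitrary, it also covers independent edge failures modeled by large penalties, as in [15]. Applied to negated nonnegative profits, it implies the constant-factor result of [7] and extends it to arbitrary finite distributions.

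The main tool is an explicit *surrogate* for each random cost. We bound the improvement of any K bases through the expected optimum under these surrogates (Theorem 3). After truncation, we give a sampling procedure that matches this bound up to constants (Theorem 4). Two further procedures recover the rare savings removed by the truncation. Finally, Theorem 2 shows that polynomial solvability of the underlying problem cannot replace the matroid assumption.

Several ideas come from other areas. Sampling solutions and bounding a mutual information is the random coding argument of rate-distortion theory [6]. Charging for information is the viewpoint of rational inattention [16], and surrogate values are familiar from problems with costly inspection [20]. Our sampler replaces elements reluctantly, as buyback algorithms do [1].

*b. Outline* Section II proves the hardness result. Section III reformulates the problem and derives the upper bound. Section IV describes the parts of the algorithm, and Section V combines them to prove Theorem 1. Section VI concludes.

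## II. COMPLEXITY RESULTS

In the minimum closure problem, $X$ is defined by constraints of the form $x_i\le x_j$. Linear optimization over $X$ is a minimum cut problem.

**Theorem 2.** Fix $K\ge2$. For the minimum closure problem with $n$ variables and independent costs taking at most two values each, it is $\mathcal{NP}$-hard to find $K$ solutions with $z_1-z\ge2^{-n}(z_1-z_K)$.

*Proof.* We reduce from Clique. Given $k\ge2$ and a graph with $m\ge1$ edges, create a variable for each vertex, one for each edge, and a root variable. Choosing an edge forces its two endpoints and the root. Each edge costs $-1$ and the root costs $\binom k2-1$. Each vertex costs $0$ with probability $p=2^{-n-1}/(Km)$, and $m$ otherwise. The zero vector has minimum expected cost, so $z_1=0$.

A solution has negative cost only if it contains at least $\binom k2$ edges and all its vertices cost zero. Unless it describes a $k$-clique, such a solution has at least $k+1$ vertices. Hence $K$ solutions that include no $k$-clique improve by at most $Kmp^{k+1}<2^{-n}p^k$. A $k$-clique together with the zero vector improves by at least $p^k$. So, if a $k$-clique exists, the required output contains one. □

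## III. MATHEMATICAL MODEL

We write $a\wedge b=\min\{a,b\}$, $a^+=\max\{a,0\}$ and $w(D)=\sum_{i\in D}w_i$. All constants hidden in $O(\cdot)$ are absolute.

### A. Exchanges

Let $B^*$ be a base of minimum expected cost. We call $B^*$ and its complement the two *sides*. A set $D$ is an *exchange* if $B^*\triangle D$ is a base, and a *pair* is an exchange with two elements.

Define the independent *savings* $\eta_i=\xi_i$ for $i\in B^*$ and $\eta_i=-\xi_i$ otherwise. Then $\eta(D)=\xi(B^*)-\xi(B^*\triangle D)$. The *gain* of a family $\mathcal D$ of exchanges is

$$G(\mathcal D)=\mathbb E\max_{D\in\mathcal D}\eta(D)^+ .$$

It equals the improvement obtained from $B^*$ together with the bases $B^*\triangle D$, $D\in\mathcal D$. The function $G$ is monotone and submodular. Let $G_K(\eta)$ be the largest gain of at most $K$ exchanges, so that $z_1-z_K\le G_K(\eta)$.

For $w\in(\mathbb R\cup\{-\infty\})^n$, let $g(w)\ge0$ be the maximum of $w(D)$ over all exchanges. The greedy algorithm computes it. Let $g_{-i}(w)$ be its value when $w_i$ is replaced by $-\infty$.

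**Lemma 1.**

(a) If $D$ is an exchange and $A\subseteq D$ lies in one side, there is $A'\subseteq D$ in the other side such that $A\cup A'$ and $D\setminus(A\cup A')$ are exchanges.

(b) For exchanges $D_0$ and $D$, the set $D_0\triangle D$ can be partitioned into two-element sets $Q$ such that each $D_0\triangle Q$ is an exchange.

(c) The function $g$ is nondecreasing, submodular in coordinates on the same side, and supermodular in any two coordinates on opposite sides. Moreover,
$$\sum_i(g-g_{-i})\le2g,\qquad g(w)-g_{-i}(w)\le\max_{P\text{ pair}}w(P)^+ .$$

(d) Let $N$ be a positive integer. Obtain $w'$ by keeping each coordinate of $w$ independently with probability $1/N$ and setting the others to $-\infty$. Then $\mathbb Eg(w')\ge g(w)/N^2$.

*Proof.* Part (a) is Greene's multiple exchange theorem [10], and (b) is Brualdi's bijective exchange theorem [4].

For $v\ge0$, the maximum $v$-weight of a base equals $\int_0^\infty\operatorname{rank}\{i:v_i>t\}\,dt$. It is therefore submodular in $v$, and by translation this holds on $\mathbb R^n$. Changing signs on $B^*$ and subtracting a linear function gives $g$. Since $g=0$ when a whole side has weight $-\infty$, submodularity bounds the sum of $g-g_{-i}$ over each side by $g$. The last inequality of (c) follows by applying (a), with $A=\{i\}$, to an optimal exchange.

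For (d), divide each side into $N$ random classes. By (a), an optimal exchange splits into $N^2$ exchanges, one for each choice of a class on each side. Each such choice has the distribution that defines $w'$. □

Applying (a) with $A=\{i\}$ removes from $D$ a pair containing $i$ and leaves an exchange. We call this *peeling* $i$. In particular, every exchange is a disjoint union of pairs, and elements that belong to no pair can be ignored.

### B. Surrogate savings

Fix $\lambda>0$. For a finitely supported random variable $a$, let $\mathcal E$ be an independent exponential variable of mean one, and put

$$\psi(y)=\lambda\ln\mathbb E\,e^{(a\wedge y)/\lambda},\qquad Y=a+\lambda\mathcal E,\qquad W=\psi(Y).$$

We call $W$ the *surrogate* of $a$. The function $\psi$ is continuous and nondecreasing. It equals $y$ for small $y$ and is constant for $y\ge\max a$. The tail of $Y$ is

$$x(y):=\Pr(Y\ge y)=\mathbb E\,e^{-(y-a)^+/\lambda}=e^{(\psi(y)-y)/\lambda}. \tag{2}$$

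Outside the support of $a$ we have $\psi'(y)=\Pr(a>y)/x(y)$. Hence, for every $b$,

$$\mathbb E(W-\psi(b))^+=\int_b^\infty\psi'(y)x(y)\,dy=\mathbb E(a-b)^+ . \tag{3}$$

Note also that the surrogate of $a\wedge b$ is $W\wedge\psi(b)$.

**Lemma 2.** Let $a_1,a_2$ be independent, with independent surrogates $W_1,W_2$. There is a function $T=T(a_1,a_2)\ge0$ such that

$$\mathbb ET\le2\cdot10^6\,\mathbb E(W_1+W_2)^+,\qquad \mathbb E\,e^{(a_1+a_2-T)/(2\lambda)}\le1 .$$

*Proof.* By scaling, assume $\lambda=1$. Put $\delta=10^{-3}$. Define $y_i$ by $x_i(y_i)=\delta$, and let $p_i=\psi_i(y_i)=y_i+\ln\delta$ and $d=-(p_1+p_2)$.

*Case $d\le4$.* Choose $b_i\ge y_i$ with $\psi_i(b_i)=(p_i+d^+)\wedge\psi_i(\infty)$, and set
$$T=(a_1-b_1)^++(a_2-b_2)^++(-d)^+.$$
We have $\Pr(W_i\ge p_i)\ge\delta$. By (3),
$$\mathbb E(a_1-b_1)^+=\mathbb E(W_1-p_1-d^+)^+\le\mathbb E(W_1+p_2)^+\le\delta^{-1}\mathbb E(W_1+W_2)^+.$$
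The same holds for $a_2$, and $(-d)^+\le\delta^{-2}\mathbb E(W_1+W_2)^+$. This proves the first inequality.

For the second, let $Z_i=e^{a_i\wedge b_i-p_i}$ and $Z_i'=Z_i\wedge\delta^{-1}$. Then $\mathbb EZ_i'=1$ and $\mathbb EZ_i\le e^{d^+}$. Concavity gives $\sqrt{Z_i}\le\sqrt{Z_i'}+\frac12\sqrt\delta\,(Z_i-Z_i')$, so
$$\mathbb E\sqrt{Z_i}\le1+\tfrac12\sqrt\delta\,(e^{d^+}-1)\le e^{d^+/4}.$$
The claim follows from $e^{(a_1+a_2-T)/2}=e^{-d^+/2}\sqrt{Z_1Z_2}$.

*Case $d>4$.* Set $T=(\psi_1(a_1)+\psi_2(a_2))^+$, which is at most $(W_1+W_2)^+$. By (2),
$$a_1+a_2-T=\min\{0,\psi_1(a_1)+\psi_2(a_2)\}-\ln x_1(a_1)-\ln x_2(a_2).$$
The right side does not decrease when $a_i$ is replaced by $Y_i$. The variables $U_i=x_i(Y_i)$ are independent and uniform on $[0,1]$, and $W_1+W_2\le-d$ when both are at least $\delta$. Therefore
$$\mathbb E\,e^{(a_1+a_2-T)/2}\le\mathbb E\,\frac{e^{-d/2}+\mathbf 1[U_1<\delta]+\mathbf 1[U_2<\delta]}{\sqrt{U_1U_2}}\le4e^{-2}+8\sqrt\delta<1.\qquad\square$$

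### C. An upper bound

Let $W_1,\dots,W_n$ be independent surrogates of the savings, and define $\Phi_\lambda(\eta)=\mathbb Eg(W)$.

**Theorem 3.** For every $\lambda>0$,
$$G_K(\eta)\le8\cdot10^6\,\Phi_\lambda(\eta)+2\lambda\ln(K+1).$$

*Proof.* We find nonnegative payments of total expectation $O(\Phi_\lambda)$ that leave every exchange with an exponential moment of at most one.

*Step 1: a reference weight vector.* For fixed $w$, let $w^i$ be obtained by replacing $w_i$ with $\max\{w_i,W_i\}$. Define $w^{ij}$ in the same way for two coordinates. For $i,j$ on opposite sides, put
$$\Delta_i=g(w^i)-g(w),\qquad\Delta_{ij}=g(w^{ij})-g(w^i)-g(w^j)+g(w).$$
Both are nonnegative by Lemma 1(c). We claim that some $w$ satisfies

$$g(w)+\sum_i\mathbb E\Delta_i+\sum_{i\in B^*,\,j\notin B^*}\mathbb E\Delta_{ij}\le4\Phi_\lambda. \tag{4}$$

Let each $w_i$ independently be the maximum of a Poisson number of copies of $W_i$, or $-\infty$ if there are none. The Poisson mean is $s$ on $B^*$ and $t$ on the other side. Put $\Psi(s,t)=\mathbb Eg(w)$.

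Differentiating the Poisson probabilities shows that the left side of (4) has mean $\Psi+\partial_s\Psi+\partial_t\Psi+\partial_s\partial_t\Psi$. For $s,t\le1$, each $w_i$ is stochastically dominated by $W_i$, so $\Psi\le\Phi_\lambda$. Also $\Psi(s,0)=\Psi(0,t)=0$. Each of the four terms therefore has integral at most $\Phi_\lambda$ over $[0,1]^2$. This proves the claim, and we fix such a $w$.

*Step 2: decomposing an exchange.* Let $D_0$ attain $g(w)$. Put $\tau_i=g(w)-\max_{D\ni i}w(D\setminus\{i\})$, which may be $+\infty$. Then $\Delta_i=(W_i-\tau_i)^+$.

Call a two-element set $Q=\{i,j\}$ *addable* if it is disjoint from $D_0$ and $D_0\cup Q$ is an exchange. Its elements lie on opposite sides, and $g(w^{ij})\ge g(w)+W_i+W_j$. Thus

$$\Delta_{ij}\ge(W_i\wedge\tau_i+W_j\wedge\tau_j)^+. \tag{5}$$

Given an exchange $D$, apply Lemma 1(b). The parts contained in $D\setminus D_0$ are addable. Call the remaining elements of $D$ *singles*. Then:

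- a single $i\in D\cap D_0$ has $\tau_i\le w_i$;
- a single $i$ whose part is $\{i,j\}$, with $j\in D_0\setminus D$, has $\tau_i\le w_j$;
- a part $Q\subseteq D_0\setminus D$ has $w(Q)\ge0$, because $D_0$ is optimal.

Hence the values $\tau_i$ of the singles sum to at most $w(D_0)=g(w)$.

*Step 3: payments.* Choose $b_i$ with $\psi_i(b_i)=\tau_i\wedge\psi_i(\infty)$, and put $a_i=\eta_i\wedge b_i$. Then $\mathbb E\,e^{(a_i-\tau_i)/\lambda}\le1$, the surrogate of $a_i$ is $W_i\wedge\tau_i$, and $\mathbb E(\eta_i-b_i)^+=\mathbb E\Delta_i$ by (3). For each addable $Q=\{i,j\}$, let $T_Q$ be given by Lemma 2 for $a_i,a_j$. By (4) and (5), the variable
$$T=g(w)+\sum_i(\eta_i-b_i)^++\sum_{Q\text{ addable}}T_Q$$
has mean at most $8\cdot10^6\,\Phi_\lambda$.

By Step 2, $\eta(D)\le T+Z_D$, where $Z_D$ is the sum of $a_i-\tau_i$ over the singles of $D$ and of $a(Q)-T_Q$ over its addable parts. These terms are independent, so $\mathbb E\,e^{Z_D/(2\lambda)}\le1$. For any $K$ exchanges, Jensen's inequality gives $\mathbb E\max_DZ_D^+\le2\lambda\ln(K+1)$. □

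## IV. ALGORITHM

The algorithm builds a pool of exchanges from three sources and then selects from the pool. We describe the selection first.

### A. Selection from a pool

Let $\gamma=\max_P\mathbb E\,\eta(P)^+$ and $U=\sum_P\eta(P)^+$, where $P$ ranges over the pairs. Every exchange satisfies $\eta(D)^+\le U$, so $\gamma\le G_K(\eta)\le\mathbb EU\le n^2\gamma$. If $\gamma=0$, then $B^*$ alone is optimal. We therefore assume $\gamma>0$.

**Lemma 3.** Given $k\ge1$ and a pool $\mathcal P$ that contains all pairs, one can find in randomized polynomial time at most $k$ members of $\mathcal P$ whose expected gain is at least $1/5$ of the largest gain of $k$ members.

*Proof.* We use importance sampling as in [12]. Choose a pair with probability proportional to $\mathbb E\,\eta(P)^+$. Draw its two savings from their law reweighted by $\eta(P)^+$, and draw the other savings from their own laws. The resulting scenario has density $U/\mathbb EU$. Thus $(\mathbb EU)\max_{D\in\mathcal D}\eta(D)^+/U$ is an unbiased estimate of $G(\mathcal D)$ with values in $[0,n^2\gamma]$.

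Average over $O(n^4k\log(2|\mathcal P|))$ scenarios. By Hoeffding's inequality, with probability at least $1/2$ all families of size at most $k$ are estimated within $\gamma/10$. The estimate is monotone and submodular, so the greedy algorithm maximizes it within a factor $1-1/e$ [18]. The optimum is at least $\gamma$, so in this event the greedy family has at least $2/5$ of the optimal gain. □

### B. Pairs

The first source is the set of all pairs. For the analysis, consider the following linear program. For each pair $P$ it has a variable $u_P$ and a function $y_P$ of the two savings $\eta_P$.

$$\begin{aligned}\mathcal L=\max\ &\textstyle\sum_P\mathbb E[\eta(P)\,y_P]\\ \text{s.t. }&\textstyle\sum_P\mathbb Ey_P\le1,\qquad\sum_Pu_P\le K,\\&\textstyle\sum_{P\ni i}\mathbb E[y_P\mid\eta_i]\le1\quad\text{for all }i,\\&0\le y_P\le1,\quad y_P\le u_P\quad\text{for all }P.\end{aligned} \tag{6}$$

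**Lemma 4.** Some family of at most $K$ pairs has gain at least $\mathcal L/16$. Moreover, there are nonnegative random variables $\Pi$ and $\zeta_P=\zeta_P(\eta_P)$, with $\mathbb E\Pi\le\mathcal L$ and $\mathbb E\zeta_P\le\mathcal L/K$, such that for every realization and every set $\mathcal Q$ of disjoint pairs,

$$\sum_{P\in\mathcal Q}(\eta(P)-\mathcal L)^+\le\Pi+\sum_{P\in\mathcal Q}\zeta_P. \tag{7}$$

*Proof.* Take an optimal solution with $u_P\le1$ and with $y_P=0$ whenever $\eta(P)\le0$. Include each pair independently with probability $u_P/8$. Given $\eta$, mark an included pair with probability $y_P/u_P$.

Condition on $\eta_P$ and on $P$ being marked. The expected number of other marked pairs is at most $3/8$: each element of $P$ accounts for $1/8$, and so do the pairs disjoint from $P$. The expected number of other included pairs is at most $K/8$. So, with probability at least $1/2$, no other pair is marked and at most $K$ pairs are included. Summing over $P$ gives the first claim.

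An optimal dual solution consists of nonnegative numbers $t_0,\zeta$ and nonnegative functions $t_i(\eta_i)$, $t_P(\eta_P)$, $\zeta_P(\eta_P)$. For $P=\{i,j\}$ they satisfy
$$\eta(P)\le t_0+t_i+t_j+t_P+\zeta_P,\qquad\mathbb E\zeta_P\le\zeta,$$
and $t_0+\sum_i\mathbb Et_i+\sum_P\mathbb Et_P+K\zeta=\mathcal L$. Take $\Pi=\sum_it_i+\sum_Pt_P$. □

### C. Sampled exchanges

The second source matches Theorem 3 for truncated savings. Let $\sigma\in\mathbb R^n$, $\lambda>0$ and $\rho=2^L\ge128$, with $L$ an integer. We call $(\sigma,\lambda,\rho)$ *admissible* if $\rho^{1000}\le K$ and

$$\mathbb E\,e^{(\eta_i\wedge\sigma_i-\sigma_i)/\lambda}\ge1/\rho\quad\text{for all }i .$$

**Theorem 4.** Let $(\sigma,\lambda,\rho)$ be admissible, put $u=\lambda\ln\rho$, and suppose that $\Phi_\lambda(\eta\wedge\sigma)\ge11000\,u$. Then either some family of at most $K$ pairs has gain at least $u/16$, or $K$ independent runs of the sampler in Figure 1 have expected gain at least $u/100$.

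Truncation can only decrease gains, so in this subsection we replace $\eta$ by $\eta\wedge\sigma$.

We first attach a *signal* to each element, whose index we omit. Define $y_1<\dots<y_L$ by $x(y_k)=2^{-k}$, and let $y_{L+1}=\infty$. Put $p_k=\psi(y_k)=y_k-\lambda k\ln2$. Admissibility gives $y_L\ge\sigma$, so $p_L=\max W$.

*Class $k$* is the event $y_k\le Y<y_{k+1}$. Its probability $\pi_k$ equals $2^{-k-1}$ for $k<L$ and $1/\rho$ for $k=L$. Given class $k$, the law of $\eta$ has density at most $1/\pi_k\le\rho$ with respect to its unconditional law. Let $\kappa_k\le\ln\rho$ be the relative entropy of this conditional law, and define
$$m_k=\mathbb E[\eta\wedge(y_k+2\lambda)\mid\text{class }k],\qquad v_k=m_k-\lambda\kappa_k/2 .$$

Toss an independent fair coin. The signal is $s=k$ if class $k$ occurs and the coin shows heads, and $s=0$ otherwise. Put $V=v_s$, with $v_0=-\infty$. For element $i$, we write $m(i)$ and $\kappa(i)$ for the values at its signal $s_i$.

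**Lemma 5.** We have $y_k+2\lambda-m_k\le2u$ for all $k$. For every real $t$, $\mathbb E(V-t)^+\ge\frac1{24}\mathbb E(W-t)^+$.

*Proof.* The conditional density of $\eta$ given class $k$ is at most $2e^{(\eta\wedge y_k-p_k)/\lambda}$. Taking logarithms and averaging gives

$$m_k\ge v_k\ge m_k-\lambda\kappa_k\ge p_k-\lambda. \tag{8}$$

Hence $y_k+2\lambda-m_k\le\lambda(3+\ln\rho)\le2u$.

For the second claim, assume $t\le p_L$ and let $k$ be minimal with $p_k\ge t$. Write $\mathbb E_k$ for expectation given $Y\ge y_k$. Under this conditioning, the law of $\eta$ has relative entropy
$$\kappa^*=(\mathbb E_k[\eta\wedge y_k]-p_k)/\lambda\ge0.$$
Given also $\eta$, the variable $Y$ is distributed as $\max\{\eta,y_k\}+\lambda\mathcal E$. Its relative entropy with respect to $y_k+\lambda\mathcal E$ is $(\eta-y_k)^+/\lambda$. So the conditional mutual information between $\eta$ and the class is at most $\mathbb E_k(\eta-y_k)^+/\lambda$. By the chain rule,
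$$2^k\sum_{j\ge k}\pi_j\kappa_j\le\kappa^*+\mathbb E_k(\eta-y_k)^+/\lambda=(\mathbb E_k\eta-p_k)/\lambda .$$
Put $\hat v_j=\mathbb E[\eta\mid\text{class }j]-\lambda\kappa_j/2$. Using $\kappa^*\ge0$ and (3), we obtain

$$\sum_{j\ge k}\pi_j(\hat v_j-p_k)\ge2^{-k-1}(\mathbb E_k\eta-p_k)\ge\tfrac12\mathbb E(\eta-y_k)^+=\tfrac12\mathbb E(W-p_k)^+. \tag{9}$$

We have $\hat v_L=v_L$. For $k\le j<L$, inequality (8) gives
$$\hat v_j-v_j\le(y_{j+1}-y_j-2\lambda)^+\le(p_{j+1}-\lambda-p_j)^+\le(v_{j+1}-t)^+.$$
Since $\pi_j\le2\pi_{j+1}$, it follows from (9) that
$$3\sum_j\pi_j(v_j-t)^+\ge\tfrac12\mathbb E(W-p_k)^++2^{-k}(p_k-t).$$
By the choice of $k$, $\Pr(W>t)\le2^{1-k}$, so the right side is at least $\frac12\mathbb E(W-t)^+$. The left side equals $6\,\mathbb E(V-t)^+$, which gives more than the claim. □

> **Algorithm Sample**
>
> Fix a rational $S\in[3u,3.5u]$ and draw independent signals $s_1,\dots,s_n$.
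> Set $D:=\emptyset$ and all $w_i:=-\infty$. No element is open.
>
> For $i=1,\dots,n$:
> 1. Set $w_i:=V_i$.
> 2. If $w(D)<g(w)$, replace $D$ by $D\triangle\{i,j\}$, where $j$ is the smallest index for which this is an exchange of weight $g(w)$.
> 3. Open every $j\in D$ that is not yet open, and raise $w_j$ to $m(j)$.
> 4. If $w(D)\ge S$, stop.
>
> Return $D$.

FIG. 1: Sampling one exchange.

The index $j$ in step 2 exists. Indeed, apply Lemma 1(b) to $D$ and a new optimal exchange. Only the part containing $i$ can increase the weight, so that part alone restores optimality. Step 3 raises weights only inside $D$, so $D$ remains optimal.

*Proof of Theorem 4.* *Step 1: the stopping level is reached.* As a function of one coordinate, $g$ is a constant plus $(w_i-t)^+$ for some $t\le\infty$. Replacing coordinates one at a time, Lemmas 5 and 1(d) give
$$\mathbb Eg(V)\ge\Phi_\lambda/24^2\ge18u.$$

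Let $M=\max_PV(P)^+$, and let $P^*$ be a maximizing pair when $M>0$. Put $y_P=\Pr(P^*=P\mid\eta_P)$ and $u_P=\rho^2\Pr(P^*=P)$. The density bound $\rho$ and the inequality $\rho^2\le K$ make this feasible for (6). Its value is at least $\mathbb EM$, since $V_i\le\mathbb E[\eta_i\mid s_i]$. If $\mathbb EM\ge u$, Lemma 4 gives the first alternative.

Otherwise, the Efron–Stein inequality [3] and Lemma 1(c) give, with $0/0=0$,
$$\operatorname{Var}\sqrt{g(V)}\le\sum_i\mathbb E\big(\sqrt g-\sqrt{g_{-i}}\big)^2\le\mathbb E\sum_i\frac{(g-g_{-i})^2}{g}\le2\,\mathbb EM\le2u .$$
Hence $\mathbb E\sqrt{g(V)}\ge4\sqrt u$, and Chebyshev's inequality gives $\Pr(g(V)\ge4u)\ge1/2$. A run that processes all elements ends with $w\ge V$. So, with probability at least $1/2$, the output satisfies $\sum_{i\in D}m(i)=w(D)\ge3u$.

*Step 2: savings of the output.* In Steps 2 and 3 we couple the run with the savings $\eta$ from which its signals were generated. Given the signals, $D$ is fixed and the savings are independent.

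Feige's inequality [8] states that a sum of independent nonnegative variables, each of mean at most one, is less than its mean plus one with probability at least $1/13$. Apply it to the variables $(y_{s_i}+2\lambda-\eta_i)^+/(2u)$, $i\in D$, whose means are at most one by Lemma 5. Together with Step 1, it gives $\Pr(\eta(D)\ge u)\ge1/26$.

*Step 3: information in the output.* Opening $j$ increases $w(D)$ by $\lambda\kappa(j)/2$, and $w(D)$ never decreases. The last iteration opens at most two elements. Therefore
$$\sum_{j\text{ open}}\kappa(j)\le2S/\lambda+2\ln\rho\le9\ln\rho .$$

By independence and the chain rule, $I(\eta;D)\le\sum_iI(\eta_i;D\mid s_{-i})$, where $s_{-i}$ denotes the other signals. Fix $s_{-i}$, and let $A$ be the set of values of $s_i$ for which $i$ is opened. For every $s_i\notin A$, the run goes through the same exchanges as for $s_i=0$. This follows by induction, because $i$ never enters $D$ and ties are broken in a fixed order. Thus $D$ is a function of $s_i\mathbf 1[s_i\in A]$.

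Put $a=\Pr(s_i\in A\mid\eta_i)\le1/2$ and $\bar a=\mathbb Ea$. The mutual information between $\eta_i$ and $s_i\mathbf 1[s_i\in A]$ equals
$$\sum_{k\in A}\Pr(s_i=k)\,\kappa_k+\mathbb E\Big[(1-a)\ln\frac{1-a}{1-\bar a}\Big].$$
The second term satisfies
$$\mathbb E\Big[(1-a)\ln\frac{1-a}{1-\bar a}\Big]=\mathbb E\int_{\bar a}^{a}\frac{a-t}{1-t}\,dt\le\mathbb E\int_{\bar a}^{a}\frac{a-t}{t}\,dt=\mathbb E\Big[a\ln\frac a{\bar a}\Big].$$
By convexity of relative entropy, this is at most the first term. Summing over $i$ gives
$$I(\eta;D)\le2\,\mathbb E\sum_{j\text{ open}}\kappa(j)\le18\ln\rho.$$

*Step 4: independent runs.* Let $\mu$ be the law of the output, and let $\iota=\ln(\Pr(D\mid\eta)/\mu(D))$. Since $\Pr(\iota<-t)\le e^{-t}$, we have $\mathbb E\iota^+\le18\ln\rho+1$. Markov's inequality and $K\ge\rho^{1000}$ give $\Pr(\iota>\ln K)\le1/52$.

Consequently, $b(\eta)=\Pr(\eta(D)\ge u,\ \iota\le\ln K\mid\eta)$ has mean at least $1/52$. For each $\eta$, the exchanges that save at least $u$ have $\mu$-measure at least $b(\eta)/K$. So $K$ runs independent of $\eta$ include one of them with probability at least $(1-1/e)\,b(\eta)$. Their expected gain is at least $(1-1/e)u/52\ge u/100$. □

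### D. Exchanges for rare savings

The third source collects large savings that occur in a single element. An exchange can wait for many such events at once, provided that its other elements are likely to cost little.

Fix a power of two $H_0$. The *scales* are $H_0,2H_0,4H_0,\dots$, up to the first one that is at least 16 times the largest absolute value of any saving. Let $q_i$ be a median of $\eta_i$ in its support. Element $i$ is *$H$-light* if some pair $P\ni i$ has $q(P)\ge-H/8$. Define
$$\eta_i^H=\eta_i\wedge(q_i+H),\qquad\varphi_i^H=H\ln\mathbb E\,e^{\eta_i^{2H}/H}.$$

The procedure keeps a threshold $\theta_i$ for each element, initially $\infty$. At scale $H$, element $i$ has weight
$$\omega_i^H=\int_H^{\max\{H,\theta_i\}}\Pr(\eta_i>q_i+t)\,dt$$
if it is $H$-light, and weight zero otherwise.

In each of $K$ rounds, and for each scale $H$, maximize $\sum_i\omega_i^Hx_i$ over the convex hull of the exchanges, subject to

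$$\sum_i\varphi_i^Hx_i\ge-H/6. \tag{10}$$

This convex hull is a reflected base polytope. An optimal vertex lies on one of its edges, and both can be found in polynomial time [11]. As in [19], the endpoints of the edge differ in two elements, and one endpoint satisfies (10). This gives two candidates:

- that endpoint, which *serves* all its $H$-light elements;
- a pair witnessing that an $H$-light element of maximum weight is $H$-light, which serves that element.

One of the two serves at least a third of the optimal value of the linear program. Over all scales, choose the candidate that serves the largest weight and add it to the pool. If its scale is $H$, set $\theta_i:=\theta_i\wedge H$ for the elements it serves.

Define the absolute constants
$$C_0=128^{5500\cdot128^2},\qquad\beta=(1-e^{-1/4})^2e^{-1/3}C_0^{-2}.$$

**Lemma 6.** Suppose that $\gamma\le10^{-4}H_0$ and that

$$\mathbb E\,e^{2\eta^{2H}(D)/H}\le C_0^2\quad\text{for all scales $H$ and exchanges $D$}. \tag{11}$$

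Then either the $K$ chosen exchanges have gain at least $\beta^2H_0/16$, or the final thresholds and weights satisfy the following. The variable $\Pi'=\sum_i(\eta_i-q_i-\theta_i)^+$ has mean at most $H_0$, and for all scales $H$ and exchanges $D$,

$$\omega^H(D)\le3\Big(1+6\,\frac{(-\varphi^H(D))^+}{H}\Big)\frac{H_0}{K}. \tag{12}$$

*Proof.* We first show that whenever $D$ serves $i$ at scale $H$,

$$\Pr\big(\eta(D\setminus\{i\})\ge-q_i-3H/4\big)\ge\beta. \tag{13}$$

For a witnessing pair, this probability is at least $1/2$. Now let $D$ satisfy (10). A pair witnessing that $i$ is $H$-light shows that $\Pr(\eta_i>q_i+H/4)\le16\gamma/H$. Hence $\varphi_i^H\le q_i+H/3$.

Put $Z=\exp(\eta^{2H}(D\setminus\{i\})/H)$. The ratio $\mathbb EZ^2/(\mathbb EZ)^2$ is a product over elements of factors that are at least one. It is therefore at most the corresponding ratio for $D$, which is at most $C_0^2e^{1/3}$. By the Paley–Zygmund inequality, $Z\ge e^{-1/4}\mathbb EZ$ with probability at least $\beta$. On this event,
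$$\eta(D\setminus\{i\})\ge\varphi^H(D)-\varphi_i^H-H/4\ge-q_i-3H/4 ,$$
which proves (13).

Each round increases $\mathbb E\Pi'$ by the weight served. Suppose first that $\mathbb E\Pi'\ge H_0$ at the end. Let $A_i$ be the event $\eta_i-q_i\ge\theta_i$, and put $\nu=\sum_i\Pr(A_i)$. When $A_i$ occurs, mark $i$ independently with probability $\alpha=\min\{1,\beta/(2\nu)\}$.

Consider the exchange that served $i$ at scale $\theta_i$. Independently of $\eta_i$ and its mark, with probability at least $\beta/2$ the event in (13) occurs and no other element is marked. If $i$ is marked, this exchange then saves at least $(\eta_i-q_i)/4$. These events are disjoint for different $i$, so the gain is at least
$$\frac{\alpha\beta}8\sum_i\mathbb E[(\eta_i-q_i)\mathbf 1_{A_i}]\ge\frac{\alpha\beta}8\max\{1,\nu\}H_0\ge\frac{\beta^2H_0}{16}.$$

Otherwise, some round served weight less than $H_0/K$. Weights only decrease, so at the end every linear program has value at most $3H_0/K$. The incidence vector of $D$, divided by $1+6(-\varphi^H(D))^+/H$, is feasible because the empty set is an exchange. This gives (12). □

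## V. APPROXIMATION

### A. The pool

In this subsection and the next, assume $K\ge2^{17000}$. Let $\rho$ be the largest power of two with $\rho^{1000}\le K$. Then $\rho\ge2^{17}$ and $K+1\le\rho^{1100}$.

For a given $H_0$, let $\sigma_i$ be the larger of $q_i+H_0$ and $\max\{t:\Pr(\eta_i\ge t)\ge1/\rho\}$. Then $\Pr(\eta_i>\sigma_i)\le1/\rho$. The *pool for $H_0$* consists of:

1. all pairs;
2. $K$ samples for the triple $(\sigma,\ 2H_0/\ln\rho,\ \rho)$;
3. for each scale $H$, $K$ samples for the triple $((q_i+2H)_i,\ H/2,\ 128)$;
4. the $K$ exchanges of Section IV D.

The triple in item 2 is admissible by the choice of $\sigma_i$ and because $\rho^{-1/2}/2\ge1/\rho$. Those in item 3 are admissible because $e^{-4}/2\ge1/128$. Put $\varepsilon=\min\{10^{-4},\beta^2/16\}$.

**Theorem 5.** If the expected value of the largest gain of $K$ members of this pool is less than $\varepsilon H_0$, then $G_K(\eta)=O(H_0)$.

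*Proof.* *Step 1: consequences of the assumption.* We have $\gamma\le10^{-4}H_0$, and $\mathcal L\le H_0$ by Lemma 4. Theorem 4 gives $\Phi_\lambda<11000\,u$ for every triple used. For the triple in item 2 we have $u=2H_0$, so Theorem 3 yields

$$G_K(\eta\wedge\sigma)=O(H_0). \tag{14}$$

For a triple in item 3, each surrogate equals its maximum $\psi_i(\infty)$ with probability at least $1/128$. By Lemma 1(d), every exchange satisfies
$$\sum_{i\in D}\psi_i(\infty)\le128^2\Phi_\lambda\le128^2\cdot11000\,\lambda\ln128 .$$
This is (11). Thus Lemma 6 gives (12) and $\mathbb E\Pi'\le H_0$.

We also record one estimate. If $q(P)\le-H/8$, then $\eta(P)\le-H/8$ with probability at least $1/4$. Since $e^t\le1+14t$ on $[0,4]$,

$$\mathbb E\,e^{(\eta(P)\wedge4H)/H}\le1-\frac{1-e^{-1/8}}4+\frac{14\gamma}H\le e^{-1/50}. \tag{15}$$

*Step 2: removing large savings.* Fix an exchange $D$. As long as it contains an element that is not $H_0$-light, peel an element $i$ that minimizes $\max_{P\ni i}q(P)$. Let $P_1,P_2,\dots$ be the removed pairs. Let $r(H)$ be the number of peeled elements $i$ that are not $H$-light; they come first in this order. The exchange $D^H$ that remains after $r(H)$ steps has only $H$-light elements, and $q(P_\ell)\le-H/8$ for $\ell\le r(H)$. Define
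$$F_H=\eta^H(D^H)+\sum_{\ell\le r(H)}\eta(P_\ell)\wedge H_0 .$$
At the largest scale, $F_H=\eta(D)$. We claim that

$$\eta(D)^+\le F_{H_0}^++\Pi+\Pi'+R(D),\qquad R(D)\ge0,\qquad\mathbb ER(D)=O(H_0/K). \tag{16}$$

For each scale $H$ below the largest, put
$$F_H'=\eta^{2H}(D^H)+\sum_{\ell\le r(H)}\eta(P_\ell)\wedge4H .$$
Then $F_{2H}\le F'_H$, and

$$F_{2H}^+-F_H^+\le\mathbf 1[F_H'>0]\Big(\sum_{i\in D^H}(\eta_i^{2H}-\eta_i^H)+\sum_{r(2H)<\ell\le r(H)}(\eta(P_\ell)-H_0)^+\Big). \tag{17}$$

Let $k(H)=(-\varphi^H(D^H))^+/H$. By (11) and (15),
$$\mathbb E\,e^{F_H'/H}\le C_0\,e^{-k(H)-r(H)/50}.$$
Conditioning on one saving in $D^H$ multiplies this bound by at most $2e^2$. Conditioning on the savings of one $P_\ell$, $\ell\le r(H)$, multiplies it by at most $e^{4.02}$. In either case, the conditional probability of $F_H'>0$ is at most

$$60\,C_0\,e^{-k(H)-r(H)/50}. \tag{18}$$

Now sum (17) over the scales. There are three kinds of terms.

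- Each pair $P_\ell$ occurs at one scale $H$, and $r(H)\ge\ell$. By (7), the pair terms sum to at most $\Pi+\sum_\ell\zeta_{P_\ell}\mathbf 1[F'_H>0]$. By (18), the last sum has mean at most $60C_0(H_0/K)\sum_\ell e^{-\ell/50}$.

- The element terms with $H\ge\theta_i$ sum to at most $\Pi'$.

- For the element terms with $H<\theta_i$, we have $2H\le\theta_i$ and $\mathbb E(\eta_i^{2H}-\eta_i^H)=\int_H^{2H}\Pr(\eta_i>q_i+t)\,dt$. Group the scales by $(r,k)=(r(H),\lfloor k(H)\rfloor)$. The exchange $D^H$ is constant within a group. So the integrals of a group sum to at most $\omega^H(D^H)$ at its smallest scale, which is at most $3(7+6k)H_0/K$ by (12). By (18), these terms have total mean at most
$$180\,C_0\frac{H_0}K\sum_{r,k\ge0}(7+6k)\,e^{-k-r/50}.$$

Both series converge, which proves (16).

*Step 3: splitting the optimal family.* Apply Lemma 1(a) twice, once on each side, to the elements that are not $H_0$-light. This splits every exchange into three exchanges. One contains only $H_0$-light elements. Each of the other two has a side that contains no $H_0$-light element.

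It therefore suffices to bound the gain of $K$ exchanges $D_1,\dots,D_K$ of the same type. By (16), this gain is at most $\mathbb E\max_hF_h^++O(H_0)$, where $F_h$ now denotes the variable $F_{H_0}$ for $D_h$.

If all elements are $H_0$-light, then $F_h\le(\eta\wedge\sigma)(D_h)$, and (14) finishes the proof.

*Step 4: the remaining types.* Here the peeling of Step 2 exhausts $D_h$. So $F_h$ is the sum of $\eta(P_\ell)\wedge H_0$ over $r=|D_h|/2$ pairs, and $F_h\le\eta(D_h)$. By (15), for every set $A\subseteq D_h$,

$$\Pr(F_h>0\mid\eta_A)\le3^{|A|}e^{-r/50}. \tag{19}$$

Let $J=\{i:\eta_i>\sigma_i\}$. Peel elements of $J$ from $D_h$ until none is left, by a rule that depends only on $J$. Call the remaining exchange $D_h(J)$. At most $|J\cap D_h|$ pairs are removed. With $N_h=|J\cap D_h|\,\mathbf 1[F_h>0]$, inequality (7) gives

$$F_h^+\le\eta(D_h(J))^++\Pi+H_0N_h+\mathbf 1[F_h>0]\sum_{P\subseteq D_h}\zeta_P. \tag{20}$$

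Given $J$, the savings outside $J$ are independent and stochastically dominated by $\eta_i\wedge\sigma_i$. The exchanges $D_h(J)$ are then fixed and avoid $J$. Thus $\mathbb E\max_h\eta(D_h(J))^+\le G_K(\eta\wedge\sigma)$, which is $O(H_0)$ by (14).

By (19), the last term of (20) has mean at most $9r^2e^{-r/50}H_0/K=O(H_0/K)$. Its sum over $h$ therefore has mean $O(H_0)$.

Finally, (19) and $\rho\ge2^{17}$ give
$$\begin{aligned}\mathbb E\big[\mathbf 1[F_h>0]\,\rho^{|J\cap D_h|/2}\big]&=\sum_{A\subseteq D_h}(\sqrt\rho-1)^{|A|}\Pr(A\subseteq J,\ F_h>0)\\&\le(1+3/\sqrt\rho)^{2r}e^{-r/50}\le1 .\end{aligned}$$
Hence $\mathbb E\,\rho^{\max_hN_h/2}\le K+1\le\rho^{1100}$, and so $\mathbb E\max_hN_h\le2200$. Substituting these bounds into (20) gives $\mathbb E\max_hF_h^+=O(H_0)$. □

### B. Proof of Theorem 1

Let $K_0\ge2$ be the requested number of solutions, and put $K=2^{17000}K_0$. Form the union of the pools for all powers of two $H_0$ in $[\gamma/\varepsilon,\ 2n^2\gamma/\varepsilon]$. There are $O(\log(2n))$ such values, each with polynomially many scales.

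Let $\Lambda$ be the expected value of the largest gain of $K$ members of the union. Since $\gamma\le\Lambda\le n^2\gamma$, one of the chosen values satisfies $\Lambda<\varepsilon H_0\le2\Lambda$. Theorem 5 then gives
$$z_1-z_{K_0}\le G_K(\eta)=O(\Lambda).$$

Any $K$ exchanges can be divided into $2^{17001}$ families of size at most $K_0-1$. By subadditivity, one of them keeps at least a $2^{-17001}$ fraction of the gain. Lemma 3, with $k=K_0-1$, therefore finds a family whose expected gain is an absolute constant fraction of $\Lambda$. Return the corresponding bases together with $B^*$, repeating a base if necessary. Including $B^*$ ensures $z\le z_1$.

It remains to check numerical precision. The probabilities of the signals are dyadic. The sampler also needs $m_k$ and $\lambda\kappa_k/2$. Since $x$ is monotone and $1/\lambda$-Lipschitz, bisection computes the joint law of saving and class to any polynomial number of bits, and hence these quantities too. Round $m_k$ down and $\lambda\kappa_k/2$ up, each by at most $\lambda/(100n)$. This changes $g(V)$ by at most $\lambda/50$, which is absorbed by the gap between $S$ and $4u$. The other estimates for the sampler are preserved.

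Likewise, round each $\varphi_i^H$ down by at most $H/(12n)$. The rounded constraint implies (10). The scaled vectors used for (12) remain feasible, because $(k+1/12)/(1+6k)\le1/6$ for $k\ge0$. All other quantities computed by the algorithm are rational and of polynomial size. □

## VI. CONCLUSIONS

For matroid bases with independent, finitely supported costs, a constant fraction of the value of K-adaptability can be obtained in randomized polynomial time, for every K. The guarantee concerns the improvement over the static solution, and it holds for minimization, where the optimal cost itself cannot be approximated within a constant factor.

Three questions remain open. The first is to obtain a reasonable constant. The second is whether shortest paths and perfect matchings behave like matroids or like the closure problem of Theorem 2. The third is whether the guarantee extends to uncertain constraints that cannot be expressed as penalties on single elements.
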